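# Two Leaky Neurons Semi-Globally Practically Stabilize Minimum-Phase Linear Systems of Relative Degree Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a spiking controller made of two identical leaky integrate-and-fire neurons, in closed loop with a single-input single-output linear time-invariant plant. The available stability results for this loop require the plant to be stabilizable by static output feedback, and treat the leak as a perturbation. Through an exact energy identity, we show that the leak acts as a damper. As a result, for every minimum-phase plant of relative degree two with positive high-frequency gain, the neurons can be tuned to achieve any bounded region of attraction and any positive ultimate bound, with a positive dwell-time. This class contains plants that no static output feedback stabilizes, such as the linearized frictionless inverted pendulum. In general, our design uses a leaking rate that is doubly exponential in the ratio of the radius of attraction to the ultimate bound. We prove that this growth is necessary for the plant $1/(s(s-1))$.

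## I. Introduction

Biological neurons regulate motion with pulses of fixed size, and only the timing of these pulses carries information. Neuromorphic control adopts the same principle. Since the neuron servo of [1], one of its motivations has been that spiking controllers may succeed where their analog counterparts fail.

A formal model of such a controller was given by Petri, Scheres, Steur and Heemels [2]. Two leaky integrate-and-fire neurons receive the positive and the negative part of the measured output, and each spike applies a fixed impulse to the plant. For scalar plants, [2] proves semi-global practical stability and a positive dwell-time.

Higher-order plants have since been handled by emulation. Practical stability is proved in [3] for neurons without leak, and in [4] for leaky neurons, when the spikes emulate a stabilizing static feedback. The graded spikes of [5] give asymptotic stability, again for plants that are stabilizable by static output feedback. The work [6] goes beyond direct emulation for drifts of bounded displacement, a class that contains no nonzero linear drift. In none of these results is the leak a source of stability.

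This raises the question addressed here: *can the controller of [2], with no filter or observer added, stabilize plants that no static output feedback can stabilize?*

The first contribution is a positive answer. The controller semi-globally practically stabilizes every minimum-phase plant of relative degree two with positive high-frequency gain, whatever its order and its unstable poles. The ultimate bound is twice the size of a jump, as in the scalar result of [2]. The reason is that a leaky neuron fires early when its input rises and late when its input falls, and this dissipates energy.

The second contribution is the price of this mechanism. For the plant $1/(s(s-1))$ and a large leaking rate $\mu$, the best achievable ratio of the radius of attraction to the ultimate bound is of exact order $\ln\ln\mu$.

Some ingredients have a long history. Pulse-frequency modulators with a leaky integrator were studied in feedback in [7], and the response of the leaky neuron to modulated inputs in [8]. The input-dependent phase used below is the generalized phase of [9], whose correction term is related to the geometric phase of [10]. Combining plant and neuron variables so that their jumps cancel is an idea of [4]. To our knowledge, the energy identity and the two theorems are new.

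Section II fixes notation and Section III describes the closed loop. Section IV states the results, Section V gives an example, and Section VI concludes. The theorems are proved in the Appendix.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm. Hybrid systems and their solutions $q(t,j)$ are understood as in [11], and all solutions are maximal. A solution has *dwell-time* $\tau$ if any two of its jumps are at least $\tau$ time units apart. In the proofs we drop the jump counter $j$ and take signals to be right-continuous. The values of a signal $v$ before and after a jump are $v^-$ and $v^+$.

## III. Neuromorphic controller and class of plants

Consider the plant $\dot x=Ax+Bu$, $y=Cx$, with $x\in\mathbb R^{n_x}$ and scalar $u$ and $y$. The controller of [2] has membrane potentials $\xi_1,\xi_2$, spike amplitude $\alpha>0$, threshold $\Delta>0$ and leaking rate $\mu\ge0$. The state $q=(x,\xi_1,\xi_2)$ obeys

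$$
\begin{aligned}
&\dot x=Ax,\quad \dot\xi_1=-\mu\xi_1+\max(0,y),\quad \dot\xi_2=-\mu\xi_2+\max(0,-y) &&\text{if }\xi_1,\xi_2\le\Delta,\\
&q^+=(x-B\alpha,\,0,\,\xi_2) &&\text{if }\xi_1\ge\Delta,\\
&q^+=(x+B\alpha,\,\xi_1,\,0) &&\text{if }\xi_2\ge\Delta.
\end{aligned}\tag{1}
$$

The initial potentials are always taken in $[0,\Delta)$. At most $2+\Delta^{-1}\int_0^t|y|$ spikes occur up to time $t$. By Grönwall's inequality, solutions are therefore non-Zeno and defined for all $t\ge0$.

**Assumption 1.** $CB=0$, $CAB>0$, and $\det\begin{pmatrix}sI-A&-B\\ C&0\end{pmatrix}\neq0$ whenever $\operatorname{Re}s\ge0$.

Thus the plant has relative degree two and is minimum phase. If $CAB<0$, one reverses the sign of the spikes.

Since $CB=0$, we have $\operatorname{tr}(A-kBC)=\operatorname{tr}A$ for every gain $k$. Hence, when $\operatorname{tr}A\ge0$, there is no stabilizing gain to emulate. The basic examples are

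$$\ddot y=a\dot y+by+u,\qquad a\ge0,\quad b\in\mathbb R. \tag{2}$$

Nonlinear static feedback does not help for (2). Under any locally Lipschitz law $u=k(y)$ the flow does not decrease area, so it cannot bring all solutions from a disc ultimately into a smaller disc.

## IV. Main analysis and design

The next theorem shows that the two neurons nevertheless stabilize all these plants.

**Theorem 1.** *Under Assumption 1 there is a constant $c\ge1$, depending only on $(A,B,C)$, with the following property. Select $0<\alpha\le\Psi$ and*

$$
\mu\ge\begin{cases}c\,(\Psi/\alpha)^6&\text{if }CA^2B=0,\\ \exp\big(\exp(c\,\Psi/\alpha)\big)&\text{otherwise,}\end{cases}
\qquad \Delta=CAB\,\alpha\,\mu^{-6/5}. \tag{3}
$$

*Then there is $\Gamma>0$, depending on the plant and on $\alpha,\Psi,\mu$, such that every solution $q$ of (1) with $|x(0,0)|\le\Psi$ has the following properties.*

*(i) For all $(t,j)\in\operatorname{dom}q$, we have $|y(t,j)|\le c\Psi$ and*

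$$|x(t,j)|\le\Gamma e^{-t}|x(0,0)|+2|B|\alpha .$$

*(ii) The solution has dwell-time $\Delta/(c\Psi)$.*

The design has three steps. The desired ultimate bound fixes $\alpha$, the desired radius of attraction $\Psi$ then fixes $\mu$, and (3) gives $\Delta$. As in other high-gain designs, $\dot y$ may peak during the transient, which is why $\Gamma$ depends on the parameters. The bound on the output does not grow with $\mu$. We have not optimized $c$ or the exponents in (3).

The polynomial case covers (2) with $a=0$, that is, the double integrator, the undamped oscillator and the linearized frictionless inverted pendulum. In general, the double exponential cannot be avoided by any choice of $\alpha$ and $\Delta$.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Consider (1) for the plant $\ddot y=\dot y+u$, with $x=(y,\dot y)$ and any $\alpha,\Delta>0$, $\mu\ge0$. Let $\Psi,\nu>0$. If every solution with $|x(0,0)|\le\Psi$ and $\xi_1(0,0)=\xi_2(0,0)=0$ satisfies $\limsup_{t\to\infty}|x(t,j)|\le\nu$, then*

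$$\Psi\le c_0\,\nu\,\ln\ln(\mu+16).$$

For this plant and large $\mu$, Theorem 1 achieves $\Psi/\nu=(2c)^{-1}\ln\ln\mu$. The two results therefore match up to a constant factor. For the same plant, Theorem 2 also shows that global practical stability is impossible, and that semi-global practical stabilization is impossible without leak.

**Remark 1.** The mechanism is visible in identity (8) of the Appendix. The firing rate acts on the plant as a nonlinear spring. The leak adds a viscous damper with a nonnegative coefficient, although $\dot y$ is never measured.

**Remark 2.** Theorem 1 does not extend to relative degree three. For the triple integrator with $x=(y,\dot y,\ddot y)$, the quantity $\dot y^2-2y\ddot y\le|x|^2$ is constant during flows. If the neurons fire as soon as they reach the threshold, each spike increases it by $2\alpha|y|$. The solution from $x=(0,\Psi,0)$ then satisfies $|x|\ge\Psi$ forever, for all neuron parameters.

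## V. Numerical example

We follow one bounce of the double integrator, which can be computed by hand. Take $\alpha=1$, $\mu=10^4$, $\Delta=10^{-4}$, and start from $y=0$, $\dot y=2$, $\xi_1=\xi_2=0$. These values illustrate the mechanism and are not derived from (3).

Neuron 1 can fire only when $y\ge1$, so let $z=\mu(y-1)$. The first spike occurs at $z\approx2$ and leaves $\dot y=1$. The second occurs at $z=2+\sigma$, where $(\mu+1)e^{-\sigma}\approx1+\sigma$, which gives $z\approx9.12$. The mass then rests until a third spike gives $\dot y=-1$.

Solving (4) below shows that a fourth spike requires this turning point to satisfy $z\ge\ln(\mu+z+1)\approx9.21$. It does not, so the mass returns with half its incoming speed.

With $\mu=10^3$ and $\Delta=10^{-3}$, the corresponding numbers are $7.10$ and $6.92$. The fourth spike then occurs and no speed is lost.

## VI. Conclusions

The leak of an integrate-and-fire neuron can supply damping that static output feedback cannot. It allows two identical neurons to semi-globally practically stabilize every plant satisfying Assumption 1. The required leaking rate is at most polynomial in $\Psi/\alpha$ when $CA^2B=0$, and is doubly exponential in the worst case. It remains open whether unequal neurons or larger networks lower this cost, and how much measurement noise the mechanism tolerates.

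## Appendix

### A. An energy identity

Suppose that $\dot y=v$ and $\dot v=f$ during flows, and that spikes of neurons 1 and 2 change $v$ by $-1$ and $+1$, respectively. Let $\mu>0$ and $\theta:=\mu\Delta$. We call $|y|\le\theta$ the *dead zone*. Statements about $y>0$ and neuron 1 apply by symmetry to $y<0$ and neuron 2.

Neuron 1 can fire only when $y\ge\theta$. Moreover, $\xi_1$ cannot reach $\Delta$ from below on an interval where $y\le\theta$, because there $\frac{d}{dt}(\Delta-\xi_1)\ge-\mu(\Delta-\xi_1)$.

For $y\ge0$, the variable $D:=y-\mu\xi_1$ satisfies

$$\dot D=v-\mu D,\qquad D\ge y-\theta, \tag{4}$$

and jumps from $y-\theta$ to $y$ at a spike. For $y>\theta$, define

$$L(y):=\ln\frac{y}{y-\theta},\qquad r(y):=\frac{\mu}{L(y)},\qquad \rho(y):=-\ln L(y),\qquad \phi:=\frac{\ln(y/D)}{L(y)}\in[0,1].$$

Here $r(y)$ is the firing rate under the constant input $y$. The phase $\phi$ jumps from $1$ to $0$ at a spike. Comparison with constant inputs gives two facts.

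- **(F1)** If $y\ge y_0>\theta$ for a time $T$, then neuron 1 fires at least $r(y_0)T-1$ times.
- **(F2)** If $y\le2\theta$ between two spikes of neuron 1, then they are at least $(\ln2)/\mu$ apart.

Set $r=0$ on $[0,\theta]$ and $U(y):=\int_0^{|y|}r$. The function $U$ is convex. Since $(y-\theta)/\Delta\le r(y)\le y/\Delta$,

$$(|y|-\theta)^2\le2\Delta\,U(y)\le y^2\qquad\text{for }|y|\ge\theta. \tag{5}$$

**Lemma 1.** *For $y>\theta$, let*

$$\psi:=\phi-\frac{e^{\phi L}-1}{e^L-1},\qquad H:=\tfrac12v^2+(\tfrac12-\phi)v+U(y).$$

*Then*

$$0\le\psi\le\min(1,L),\qquad\text{and}\qquad \psi\ge1+\phi-2^\phi\quad\text{if }y\le2\theta. \tag{6}$$

*The function $H$ is unchanged by a spike, at which it equals $\frac12v^-v^++U(y)$. During flows,*

$$\dot\phi=r+\psi\rho'v, \tag{7}$$

$$\dot H=(v+\tfrac12-\phi)f-\psi\rho'v^2, \tag{8}$$

*where $\rho'=\theta/(y(y-\theta)L)>0$.*

*Proof.* We have $L'=-(e^L-1)/y$. By (4),

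$$\frac{d}{dt}\ln\frac yD=\mu-\frac{e^{\phi L}-1}{y}\,v .$$

The quotient rule gives (7), and (8) follows because $U'=r$. At a spike, $(v,\phi)$ changes from $(v^-,1)$ to $(v^--1,0)$, and both pairs give the stated value of $H$.

Convexity gives $\phi L\le e^{\phi L}-1\le\phi(e^L-1)$. Hence $0\le\psi\le1-L/(e^L-1)\le1-e^{-L}\le\min(1,L)$. Finally, $(z^\phi-1)/(z-1)$ is nonincreasing in $z>1$ by concavity, and $e^L\ge2$ when $y\le2\theta$. ∎

Let $h(s):=s(s-1)/2$. Define the *equivalent speed* $S$ by $S:=|v|$ in the dead zone and, for $y>\theta$, by

$$S:=\tfrac12+\sqrt{(v+\tfrac12-\phi)^2+\phi(1-\phi)+2U(y)},$$

so that $h(S)=H$. Everywhere,

$$\max\big(|v|,\sqrt{2U}\big)\le S\le|v|+1+\sqrt{2U}. \tag{9}$$

For $y>\theta$, (8) yields

$$\dot S\le|f|-\psi\rho'v^2/S. \tag{10}$$

Along a solution, $S$ is continuous except possibly when $|y|=\theta$. At $y=\theta$ there are three cases.

- *Entry, $v^-=V>0$.* Here $\xi_1<\Delta$, so there is no spike and $\phi$ starts from $0$. Thus $S$ jumps from $V$ to $V+1$, and we assign it the latter value.
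- *Exit, $v^-<0$.* Here $S$ does not jump upward. Without a spike, this follows from $S\ge|v|$. With a spike, $D$ vanishes at the exit, so $D/(y-\theta)$ is bounded just before it. Then $\phi\to1$ and $S\to|v^-|+1=|v^+|$.
- *Tangency, $v^-=0$.* Here $\limsup S\le1$ from both sides, with or without a spike.

### B. Proof of Theorem 1

**Normalization.** Under Assumption 1, the plant has the standard normal form [12]

$$\dot y=v,\qquad \dot v=f:=av+by+g_1^\top\zeta,\qquad \dot\zeta=A_0\zeta+g_2y .$$

Here $A_0$ is Hurwitz, $a=CA^2B/CAB$, and spikes change only $v$, by $\mp\alpha\,CAB$. Divide all states and $\Delta$ by $\alpha\,CAB$. We are then in the setting of Appendix A, with

$$\mu=\theta^{-5},\qquad\Delta=\theta^6 .$$

The initial values satisfy $|y|,|v|,|\zeta|\le R$, where $R\ge1$ is a plant-dependent multiple of $\Psi/\alpha$.

Write $\lambda:=\ln\mu$. The symbol $\kappa$ denotes constants that depend only on the plant, not on $c$, and may change from line to line. For $c$ large, (3) makes $\mu$ as large as we need and gives $\mu\ge R^6$. Hence, for each of the finitely many $\kappa$ below,

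$$R\theta\le\mu^{-1/30},\qquad \kappa R\theta\le1/\lambda,\qquad\text{and}\quad \ln\lambda\ge\kappa R\ \text{ if }a\ne0. \tag{11}$$

In particular,

$$\lambda/40\le\ln(\mu\theta/s)\le\lambda\qquad\text{for }\tfrac14\le s\le8R\theta^{-3}. \tag{12}$$

By (5) and (9), we have $|y|\le\theta+\theta^3S$ and $S(0)\le2R\theta^{-3}$. We work on $[0,t^*)$, where

$$t^*:=\inf\{t:S(t)>4R\theta^{-3}\},$$

and show at the end that $t^*=\infty$. On this interval,

$$|y|\le5R,\qquad|\zeta|\le\kappa R,\qquad|f|\le|a||v|+\kappa R. \tag{13}$$

A time is called *active* if $S>3/2$. We first bound the effect of $f$.

**Lemma 2.** *(a) Suppose that $|y|\le\theta$ and $|v|\ge1/2$ at some time. Then this time belongs to a monotone crossing of the dead zone, which starts on its boundary or at $t=0$. The crossing lasts at most $8\theta$, and $\int|f|\le1/\lambda$ along it.*

*(b) An interval $J$ of active times on which $y>\theta$ has length at most $\theta$, and*

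$$\int_J|f|\le\kappa\Big(R\theta+|a|\sup_Jy\Big)\le\kappa R .$$

*If $a=0$, or if $S\le5\theta^{-2}$ at the start of $J$, then $\int_J|f|\le1/\lambda$.*

*Proof.* (a) While $|v|\ge1/4$, (13) gives $|f|\,dt\le\kappa R\,|dy|$. So, forward and backward in time, $v$ changes by at most $\kappa R\theta\le1/\lambda$ inside the dead zone, and $|v|$ stays above $1/4$.

(b) Put $y_*:=\theta+1/\mu$. Then $\frac45\lambda\le L(y_*)\le\lambda$, so

$$r(y_*)\ge\mu/\lambda,\qquad U(y_*)\le r(y_*)/\mu\le1/8 .$$

On $J$ we have $H>3/8$. In the layer $\theta<y\le y_*$ this gives $\frac12|v|(|v|+1)>\frac14$, and hence $|v|>1/3$. It also gives $v^-v^+>0$ at spikes in the layer. Thus $v$ keeps its sign there.

Consequently, $J$ consists of at most three consecutive pieces: an ascent through the layer, an arc above it, and a descent through it. The ascent and the descent each last at most $3/\mu$. On the arc, $|f|\le\kappa R\theta^{-3}\le\mu/(2\lambda)$, so (F1) gives

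$$v(t')\le v(t)+1-\frac{\mu}{2\lambda}(t'-t)\qquad\text{for }t\le t'.$$

The arc therefore lasts at most $18R\theta^2\lambda\le\theta/2$, and $|J|\le\theta$.

The same description shows that once $v\le0$, we have $v\le1$, and hence $|v|\le2-v$, for the rest of $J$. Therefore $\int_J|v|\le2\sup_Jy+2\theta$, and (13) gives the stated bound on $\int_J|f|$.

If $S$ starts at or below $5\theta^{-2}$, then (10) gives $\sup_Jy\le\theta+\theta^3(5\theta^{-2}+\kappa R)\le7\theta$. The last claim now follows from (11). ∎

An entry is called *regular* if its speed is at least $1/2$ and it ends a complete crossing of the dead zone. The next lemma is the braking estimate.

**Lemma 3.** *Consider a regular entry with speed $V$.*

*(a) A spike occurs before $|y|$ reaches $2\theta$. Until the first spike, $\big||v|-V\big|\le1/\lambda$. At this spike, $H\le h(V)+\kappa V/\lambda$.*

*(b) Suppose that all times after the entry, up to and including the next exit, are active. Then the speed $w$ after this exit satisfies $w\le V-2/\lambda$.*

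*Proof.* Take the entry at $y=\theta$.

(a) As in Lemma 2(a), we have $|v-V|\le1/\lambda$ from the time when $y=0$, for as long as $y\le2\theta$ and no spike has occurred. Since $D\le0$ at $y=0$, (4) gives

$$y-\theta\le D\le2V/\mu<\theta .$$

So a first spike occurs at some $y_1\in(\theta,\theta+2V/\mu]$. By (12), $U(y_1)\le2V/L(y_1)\le80V/\lambda$. The claim follows because $H=h(v^-)+U(y_1)$ at this spike.

(b) *Case 1: $a=0$ or $V\le4\theta^{-2}$.* By Lemma 2(b), $\int|f|\le1/\lambda$ between the entry and the exit. Hence $S\le V+2$ there, and by (8), $H$ increases by at most $\kappa V/\lambda$ on any subinterval.

We may assume $w>V-1$, since otherwise there is nothing to prove. Put $s:=w-1$. Since $w>3/2$, we have $s>1/2$ and $V/5\le s\le V+1$.

The velocity falls by $V+w>2$, so there are at least two spikes. Let the last two occur at positions $y'>\theta$ and $y''\ge\theta$, a time $T$ apart. Between them, $s_-\le-v\le s_+$, where $s_\pm:=s\pm1/\lambda$.

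Put $X:=\mu\theta/s_+$. Integrating $\dot D\ge-s_+-\mu D$ from $D=y'$ to $D=y''-\theta$ gives

$$1+\mu(y''-\theta)/s_+\ge Xe^{-\mu T}.$$

Hence $\mu T\ge\ln X-\mu(y''-\theta)/s_+$, and

$$y'-\theta\ge y''-\theta+s_-T\ge\frac{s_-\ln X}{\mu}=:\varepsilon .$$

For $\sigma\in(0,1]$ we have $L(\theta+\sigma\varepsilon)\le L(\theta+\varepsilon)-\ln\sigma$. Jensen's inequality then gives $U(\theta+\varepsilon)\ge\mu\varepsilon/(L(\theta+\varepsilon)+1)$. Moreover,

$$L(\theta+\varepsilon)=\ln\Big(1+\frac{s_+X}{s_-\ln X}\Big)\le\ln X-\ln\ln X+1 .$$

Using (12), we obtain, for $\mu$ large,

$$U(y')\ge s_-\Big(1+\frac{\ln\ln X-2}{\ln X}\Big)\ge s+\frac{s\ln\lambda}{2\lambda}.$$

At the spike at $y'$ we have $H=h(-v^+)+U(y')$. Since $h(s)+s=h(w)$, comparison with (a) gives

$$h(w)+\frac{V\ln\lambda}{10\lambda}\le h(V)+\frac{\kappa V}{\lambda}.$$

For $\mu$ large, this implies $h(V)-h(w)\ge2V/\lambda$. The function $h$ is increasing on $[1/2,\infty)$, and $h'\le V$ on $[1/2,V]$. Hence $w\le V-2/\lambda$.

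*Case 2: $a\neq0$ and $V>4\theta^{-2}$.* We estimate the dissipation on the ascent from $\theta$ to $2\theta$.

As long as $v\ge V/2$ and $y\le2\theta$, the time since the entry is at most $2\theta/V$. By (F2), at most $1+3\theta^{-4}/V\le1+3V/16$ spikes occur in this time. By Lemma 2(b), $\int|f|\le1$. So the solution does reach $2\theta$, and

$$V/2\le v\le S\le2V\quad\text{on the ascent}. \tag{14}$$

By (7), $\int r\,dt\le2$ up to the second spike, and so $U(y)\le4V$ up to that spike. By (5), this means $(y-\theta)/\theta\le\sqrt{32R\theta}$. Thus there are spikes at positions $y_1<\dots<y_m$ below $2\theta$, with $m\ge2$, and (11) gives

$$L(y_2)\ge\lambda/80 .$$

Put $y_{m+1}:=2\theta$. Between spikes, (7) reads

$$d\phi=(p+\psi)\,d\rho,\qquad p:=\frac{\mu y(y-\theta)}{\theta v}.$$

For $2\le i\le m$, let $p_i:=\mu(y_i-\theta)/V$. By (F2) and (14), $p_i>1/3$.

On $(y_{i-1},y_i)$ we have $p+\psi\le4p_i+1\le7p_i$, and $\phi$ increases from $0$ to $1$. By (6),

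$$\int_{y_{i-1}}^{y_i}\psi\,d\rho\ge\frac1{7p_i}\int_0^1(1+\phi-2^\phi)\,d\phi\ge\frac1{140p_i}.$$

On $(y_i,y_{i+1})$ we have $p\ge p_i/2$, and $\phi$ increases by at most $1$. Hence $\rho(y_{i+1})-\rho(y_i)\le2/p_i$. Summing over $i$ gives

$$\int_\theta^{2\theta}\psi\,d\rho\ge\frac{\rho(2\theta)-\rho(y_2)}{280}\ge\frac{\ln(\lambda/80)}{280}.$$

Now integrate (10) from the entry to the exit, using $v/S\ge1/4$ on the ascent. By Lemma 2(b) and the last condition in (11),

$$w\le V+1+\kappa R-\frac{\ln(\lambda/80)}{1120}\le V-1 .\qquad∎$$

**Boundedness.** Let $J$ be a maximal interval of active times. By the three cases at the end of Appendix A, $J$ begins at $t=0$, or with $S=3/2$, or at an entry with speed in $[1/2,3/2]$. In each case $S$ starts at a value $S_0\le2R\theta^{-3}$.

On $J$, crossings of the dead zone alternate with stays in $|y|>\theta$. Let $V_1,V_2,\dots$ be the successive entry speeds, counting an entry at the left endpoint of $J$. Every entry after the first is regular. Lemmas 2(a) and 3(b) give

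$$V_{i+1}\le V_i-1/\lambda\qquad\text{whenever entry $i$ is regular}. \tag{15}$$

By Lemma 2 and (10), $S\le S_0+\kappa R$ before the first entry, and $S\le V_i+\kappa R$ from entry $i$ until the next one. With (15), this gives

$$S\le S_0+\kappa R\le3R\theta^{-3}\quad\text{on }J .$$

Since $S$ jumps upward by at most $1$, it follows that $t^*=\infty$. Moreover, $J$ contains at most $2+3R\theta^{-3}\lambda$ entries. By Lemma 2, its length is at most some $T_0$ that depends only on $R$ and $\mu$.

**Ultimate bound.** Suppose that $J$ begins after time $8\theta$. By Lemma 2(a), all its entries are regular. Before the first entry, Lemma 2 gives $S\le3/2+2/\lambda$. By (15), $V_i\le3/2+2/\lambda$ for all $i$.

From an entry until the first spike after it, Lemmas 3(a) and 2(b) give $|v|\le3/2+3/\lambda$ and $S\le3$. From that spike until the next entry, Lemmas 3(a) and 2 give $S\le3/2+\kappa/\lambda$. At inactive times, $S\le3/2$. Therefore

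$$|v|\le7/4,\qquad |y|\le\theta+3\theta^3\le2\theta\qquad\text{for all }t>8\theta+T_0. \tag{16}$$

Since $A_0$ is Hurwitz, we also have $|\zeta|\le\kappa\theta$ after a time $T_1>8\theta+T_0$ that does not depend on the solution. In the original units,

$$|x|\le\tfrac74|B|\alpha+\kappa\theta\alpha\le2|B|\alpha\qquad\text{for }t\ge T_1. \tag{17}$$

Next suppose that $|y|,|v|,|\zeta|<\theta$ initially. Then no active interval begins at $t=0$, and by Lemma 2(a) every entry with speed at least $1/2$ is regular. So the bounds in (16) and (17) hold for all $t\ge0$. This applies whenever $|x(0)|\le\delta$, for some $\delta>0$ that depends only on the plant and the parameters.

For $|x(0)|\le\Psi$, we have shown that $|x|$ is bounded by a constant $M$ that does not depend on the solution. The estimate in item (i) follows with $\Gamma:=Me^{T_1}/\delta$. The output bound follows from (13), for $c$ large.

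**Dwell-time.** By (13), $\dot\xi_1,\dot\xi_2\le5R$, so spikes of the same neuron are at least $\Delta/(5R)$ apart. Between spikes of different neurons, $y$ travels a distance of at least $2\theta$. This takes at least $2\theta/(4R\theta^{-3})\ge\Delta/(5R)$. In the original units, this gives item (ii) for $c$ large. ∎

### C. Proof of Theorem 2

Put $\theta:=\mu\Delta$, $v:=\dot y$ and $\Lambda:=\ln\ln(\mu+16)>1$. Suppose that $\Psi>c_0\nu\Lambda$, with $c_0$ large. In this proof, $\kappa$ denotes absolute constants.

**Bounds on the parameters.** The solution from $x=(\min(\theta,\Psi),0)$ never spikes and has constant $x$. Hence $\theta\le\nu$.

The quantity $v-y$ is constant during flows and jumps by $\pm\alpha$. The solution from $x=(0,\min(\alpha/2,\Psi))$ therefore satisfies $2|x|\ge|v-y|\ge\min(\alpha/2,\Psi)$ forever. Hence $\alpha\le4\nu$.

Rescale so that $\alpha=1$. Then $\Psi\ge c_0\theta$ and $\Psi\ge c_0\Lambda/4$, and Appendix A applies with $f=v$. If $\mu=0$, we take $r=y/\Delta$, $\phi=\xi_1/\Delta$ and $\psi\rho'=0$, for which the statements about $H$ in Lemma 1 remain true.

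**Swings.** Consider the solution from $x=(\Psi,0)$ in which the neurons fire as soon as they reach the threshold. Suppose that at some time $y=Y\ge\Psi$ and $-1\le v\le0$. If $v=0$, the plant rests until neuron 1 fires, so we may assume $v<0$.

Call the following maximal interval with $v<0$ a *swing*, and put $s:=-v$. During flows, $s$ grows by the distance travelled. It increases by $1$ at spikes of neuron 1 and decreases by $1$ at spikes of neuron 2. Thus $s\ge Y-y$ until neuron 2 fires, and the swing reaches $y<-\theta$.

An endless swing has $y\to-\infty$. Indeed, a finite travel would allow only finitely many spikes of neuron 2, after which $s$ would grow. So by hypothesis the swing ends. It does so at a spike, with $0\le v^+<1$, at some position $-Y'$.

We claim that $Y'\ge Y$. By symmetry and induction, this gives $\limsup|x|\ge\Psi>\nu$, the desired contradiction. Suppose then that $Y'<Y$, and let $\bar s\ge Y$ be the supremum of $s$ on the swing.

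**The dissipation is small.** For $\mu>0$, split each of the two regions $|y|>\theta$ at $|y|=\theta+\theta/(1+\mu)$. In the outer part, (6) gives

$$\int\psi\,|d\rho|\le\int_0^{\ln(2+\mu)}\min(1,L)\,\frac{dL}{L}\le1+\Lambda .$$

In the inner part, $s\ge Y-2\theta-1\ge2\theta$ as long as neuron 2 has fired at most once in the swing. At this speed, the inner part is crossed in time less than $1/(2\mu)$. By (F2), it therefore contains at most one spike. Also, $\int r\,dt<1$ there, because $r\le\mu/\ln2$. Integrating (7) gives $\int\psi\,|d\rho|\le2$ in the inner part.

**Energy balance.** Integrate (8) outside the dead zone, and $d(s^2/2)=s\,|dy|$ inside it. At every position $z$ of the swing we obtain

$$\Big|\tfrac12s^2+U(z)-U(Y)-\int_z^Ys\,dy\Big|\le E-\tfrac12,\qquad E:=\kappa\Lambda\bar s. \tag{18}$$

The error terms are bounded as follows.

- The dissipation is at most $\bar s\int\psi\,|d\rho|\le\kappa\Lambda\bar s$.
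- The integral of $(\frac12-\phi)f$ is at most $Y\le\bar s$ in absolute value.
- The initial kinetic energy, the boundary values of $(\frac12-\phi)v$, and any spike at $|y|=\theta$ each contribute at most $\bar s$.

For $c_0$ large, $E\le Y\bar s/20\le\bar s^2/20$.

Just before the swing ends, $s\le1$ and $U(Y')\le U(Y)$. So (18) gives

$$\int_{-Y'}^Ys\,dy\le E. \tag{19}$$

Substituting (19) into (18) yields $\frac12\bar s^2\le U(Y)+2E$. For $z\in[0,Y/2]$, convexity gives $U(z)\le U(Y)/2$, and (18) then gives

$$\tfrac12s^2\ge\tfrac12U(Y)-E\ge\tfrac14\bar s^2-2E\ge\tfrac18\bar s^2 .$$

Hence $\int_0^{Y/2}s\,dy\ge Y\bar s/4>E$, which contradicts (19). This proves the claim and the theorem. ∎
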